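\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\cT}{{\mathcal T}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\bD}{{\mathbb D}}
\newcommand{\bM}{{\mathbb M}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title[The Critical Cycle Index of Multigrid]
{The Critical Cycle Index of Multigrid for Reaction-Diffusion Problems with Discontinuous Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{65F10, 65N30, 65N55}
\keywords{Reaction-Diffusion Equations, Multigrid, W-cycle, Cycle Index, Discontinuous Coefficients, Maxwell Equations}

\begin{abstract}
We determine how many recursive calls geometric multigrid needs in order to be robust for linear finite element approximations of reaction-diffusion equations in $d=2$ or $3$ dimensions. The meshes are refined uniformly, both coefficients are constant on each coarsest element, and the method uses standard interpolation and a fixed number of Gauss-Seidel sweeps. The cycle with $\mu$ calls converges uniformly in the mesh size and in both coefficients, for every coarsest mesh, if and only if $\mu>2^d$. Its cost is linear only if $\mu<2^d$. Three calls suffice if the two coefficients are ordered alike, or if there are only two materials. With the fixed weights $1,15/4,15/4$, three calls suffice for all coefficients. We also find the exact worst-case orders of the condition number and the effective condition number for $\mu\ge2$. For the definite Maxwell equations in three dimensions, with lowest order edge elements and a vertex patch smoother, the threshold is $\mu>4$. The proofs rest on a two-sided norm equivalence for cycles with at least two calls.
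\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

This paper concerns multigrid methods for the linear finite element discretization of
\begin{equation}\label{eq:model}
\left\{\begin{array}{rl}
-\nabla\cdot(\omega\nabla u)+\rho\,u=f&\mbox{ in }\Omega,\\
u=0&\mbox{ on }\Gamma_D,\\
\omega\,\partial u/\partial\mathbf n=g_N&\mbox{ on }\Gamma_N,
\end{array}\right.
\end{equation}
on a polyhedral domain $\Omega\subset\mathbb R^d$, $d=2,3$. The coefficients $\omega>0$ and $\rho\ge0$ are constant on each element of the coarsest mesh, and their jumps are arbitrary. We call a method \emph{robust} for a class of coefficients if, for every coarsest mesh, its contraction number in the energy norm is bounded away from one, uniformly in the mesh size $h$ and in the coefficients of the class.

Most of the existing theory deals with the V-cycle and the BPX preconditioner \cite{BPX}. For $\rho=0$ they are uniform if $\omega$ is quasi-monotone \cite{DSW}. Without this assumption there are counterexamples \cite{Oswald}, but only a fixed number of eigenvalues deteriorate more than logarithmically \cite{XuZhu}. The underlying estimates for weighted $L^2$ projections go back to \cite{BX} and were refined recently in \cite{HuLuo}. Kolev, Xu and Zhu \cite{KXZ} included the reaction term. They bounded the effective condition number of the V-cycle by $C|\log h|^2$ when $\omega$ and $\rho$ are ordered alike. For other distributions their bounds grow with the smaller of the two contrasts. In one of their experiments the number of V-cycles doubles with each refinement.

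The usual response to such a doubling is to visit the coarse levels more often. This suggests a question: \emph{is the unmodified multigrid method robust for \eqref{eq:model} once its cycle index $\mu$, the number of recursive calls, is large enough, and what is the smallest such index?}

The standard analysis does not give this number. It passes from one level to the next, and it needs a two-grid contraction number below a threshold, which is $1/2$ for the W-cycle \cite{Notay,Vbook}. The same holds for the polynomially accelerated (AMLI) cycles, see \cite{AV,NHH}. The resulting conditions are only sufficient, and they depend on the smoother and on the shape of the elements. The closest results that we know are those of Vassilevski \cite{V92} and of Kraus and Wolfmayr \cite{KW}. In \cite{V92}, hierarchical basis methods for diffusion problems are stabilized by polynomials applied once every several levels, with a degree matched to the growth of the nodal interpolant. In \cite{KW}, a robust AMLI block factorization of optimal complexity is constructed for \eqref{eq:model} in two dimensions, using refinement by a factor of at least three.

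In this paper, we answer the question for standard interpolation and any fixed number of Gauss-Seidel sweeps. After $L$ refinements, the worst-case condition number of the cycle with $\mu\ge2$ calls has the exact order
$$
\sum_{i=0}^{L}(q/\mu)^i .
$$
Here $q=2^{d-2}$ if $\omega$ and $\rho$ are ordered alike, $q=2$ for two materials, and $q=2^d$ in general. The upper bounds hold for every coarsest mesh, and they are attained on a cube. We also treat the effective condition number, and the definite Maxwell equations that motivated \cite{KXZ} (with lowest order edge elements and a vertex patch smoother). Table~\ref{tab} lists the resulting thresholds.

\begin{table}[ht]
\begin{center}
{\def\arraystretch{1.2}
\begin{tabular}{|l|c|c|}
\hline
&$d=2$&$d=3$\\ \hline
$\omega$ and $\rho$ ordered alike (for example $\rho=0$)&$\mu\ge2$&$\mu\ge3$\\
two materials&$\mu\ge3$&$\mu\ge3$\\
arbitrary $\omega$ and $\rho$&$\mu\ge5$&$\mu\ge9$\\
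arbitrary $\omega$ and $\rho$, effective condition number&$\mu\ge3$&$\mu\ge5$\\
arbitrary $\omega$ and $\rho$, Maxwell equations&&$\mu\ge5$\\ \hline
linear cost&$\mu\le3$&$\mu\le7$\\ \hline
\end{tabular}}
\medskip
\caption{The cycle indices $\mu\ge2$ that give uniform bounds, and those that give linear cost.}\label{tab}
\end{center}
\end{table}

Thus no unmodified cycle for \eqref{eq:model} is both robust for all coefficients and of linear cost. The obstruction is a highly diffusive subdomain that touches a reactive one at a single point. It is removed by giving three recursive calls the weights $1$, $15/4$, $15/4$, which depend on neither the mesh nor the coefficients.

Upper and lower bounds come from the same tool, Theorem~\ref{thm:norm}. For $\mu\ge2$, the inverse of the multigrid preconditioner is spectrally equivalent to $A+C_\mu^{-1}$. Here $A$ is the stiffness operator, and $C_\mu$ is the BPX preconditioner with each level counted as often as the cycle visits it. This equivalence needs no assumption on the two-grid method, and we have not seen it in the literature.

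The paper is arranged as follows. Section~\ref{sec:pre} fixes the notation and treats the smoother. Section~\ref{sec:interp} studies an interpolation operator, which is used in Section~\ref{sec:ml} together with the norm equivalence to prove the upper bounds. The examples of Section~\ref{sec:ex} show that these bounds are sharp. Section~\ref{sec:max} covers the Maxwell equations.

We write $x\lesssim y$ if $x\le Cy$, and $x\simeq y$ if $x\lesssim y\lesssim x$. The constant $C$ may depend on the shape regularity and quasi-uniformity of the coarsest mesh, on the number of sweeps, and on the number and weights of the recursive calls. It never depends on $L$, $\omega$ or $\rho$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and Preliminaries}\label{sec:pre}

Let $\Omega$ be a connected Lipschitz polyhedron, and let $\cT_0$ be a conforming quasi-uniform simplicial mesh of size $h_0$. Elements are closed sets, and $\Gamma_D$ is a nonempty union of closed boundary faces. Uniform refinement through the edge midpoints (as in \cite{Bey} if $d=3$) gives shape regular meshes $\cT_1,\dots,\cT_L$ of sizes $h_k=2^{-k}h_0$. We assume $L\ge1$ and put $h=h_L$. The \emph{patch} of a vertex $x$ of $\cT_k$ consists of the elements of $\cT_k$ that contain $x$. Since $\Omega$ is Lipschitz, any two of them are joined within the patch by a chain of elements with common faces.

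Let $V_k$ be the space of continuous piecewise linear functions on $\cT_k$ that vanish on $\Gamma_D$. We assume $V_0\ne\{0\}$ and write $V_h=V_L$, $N=\dim V_h$. For a weight $\tau\ge0$ let $\|v\|_{0,\tau}^2=\int_\Omega\tau|v|^2$. The bilinear form and the energy norm are
$$
a(u,v)=\int_\Omega\omega\nabla u\cdot\nabla v+\rho uv\,dx,\qquad\|v\|_A^2=a(v,v).
$$
Define $A_k:V_k\to V_k$ by $(A_ku,v)=a(u,v)$, and let $A=A_L$. The $L^2$ projection and the $a$-orthogonal projection onto $V_k$ are $Q_k$ and $P_k$. The superscripts $t$ and $*$ denote adjoints with respect to $(\cdot,\cdot)$ and $a(\cdot,\cdot)$.

If $B$ is symmetric positive definite (SPD) and $\lambda_1\le\dots\le\lambda_N$ are the eigenvalues of $BA$, then $\kappa_m(BA)=\lambda_N/\lambda_{m+1}$, $0\le m<N$, is the $m$-th \emph{effective condition number} \cite{XuZhu}. The condition number is $\kappa=\kappa_0$.

We use the additive Schwarz identity, see \cite{XZ,Vbook}. If the operators $C_i$ are SPD and $C=\sum_iG_iC_iG_i^t$ is invertible, then
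\begin{equation}\label{eq:as}
(C^{-1}v,v)=\min_{\sum_iG_iv_i=v}\ \sum_i(C_i^{-1}v_i,v_i).
\end{equation}
We also use a discrete Hardy inequality. For $\sigma>1$ and $s_j\ge0$,
\begin{equation}\label{eq:hardy}
\sum_{k=1}^L\sigma^k\Big(\sum_{j=k}^Ls_j\Big)^2\le(1-\sigma^{-1/2})^{-2}\sum_{j=1}^L\sigma^js_j^2 .
\end{equation}
It is Young's convolution inequality for the sums $\sum_{j\ge k}\sigma^{(k-j)/2}(\sigma^{j/2}s_j)$.

It remains to describe the smoother. For a vertex $x$ of $\cT_k$, let $V_{k,x}$ be the span of its nodal basis function, or $\{0\}$ if $x\in\Gamma_D$. For $w\in V_k$ put
$$
\|w\|_{D_k}^2=\min\Big\{\sum_x\|w_x\|_A^2:\ w=\sum_xw_x,\ w_x\in V_{k,x}\Big\}.
$$
Here the decomposition is unique, but it will not be in Section~\ref{sec:max}. Each element lies in $d+1$ patches, so
\begin{equation}\label{eq:AD}
\|w\|_A^2\le(d+1)\|w\|_{D_k}^2 .
\end{equation}
A Gauss-Seidel sweep performs exact corrections in the spaces $V_{k,x}$, in any fixed order. Let $S_k$ be the error operator of $\nu\ge1$ sweeps, and define $\bar R_k$ by $I-\bar R_kA_k=S_k^*S_k$. The next lemma is essentially known (cf.\ \cite{Vbook}). We give a proof that does not require the sum of the $V_{k,x}$ to be direct.

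\begin{lemma}\label{lm:gs}
The operator $\bar R_k$ is SPD, so that $\|S_k\|_A<1$. For all $w\in V_k$,
$$
(\bar R_k^{-1}w,w)\simeq\|w\|_{D_k}^2,\qquad\|(I-S_k^*)w\|_{D_k}\lesssim\|w\|_A .
$$
\end{lemma}

\begin{proof}
Let $\Sigma:\prod_xV_{k,x}\to V_k$ be the summation map. Write $\Sigma^tA_k\Sigma=\bM+\bM^t-\bD$, where $\bD$ is the block diagonal and $\bM$ is the block lower triangular part, including the diagonal. By \eqref{eq:as}, $J=\Sigma\bD^{-1}\Sigma^t$ satisfies $(J^{-1}w,w)=\|w\|_{D_k}^2$.

Each block row and column has boundedly many nonzero blocks, so the Cauchy-Schwarz inequality gives $\|\bM^tz\|_{\bD^{-1}}\lesssim\|z\|_{\bD}$. Since $\Sigma^tA_k\Sigma\ge0$, we also have $\|z\|_\bD^2\le2(\bM^tz,z)$, and thus $\|z\|_\bD\le2\|\bM^tz\|_{\bD^{-1}}$. Hence $\bM\bD^{-1}\bM^t\simeq\bD$.

One sweep has the error operator $G=I-\Sigma\bM^{-1}\Sigma^tA_k$. It satisfies $I-G^*G=\bar RA_k$ with $\bar R=\Sigma\bM^{-t}\bD\bM^{-1}\Sigma^t\simeq J$. Moreover $J\lesssim A_k^{-1}$ by \eqref{eq:AD}, so
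$$
\|(I-G^*)w\|_{D_k}\le\|\bM^{-t}\Sigma^tA_kw\|_\bD\le2(JA_kw,A_kw)^{1/2}\lesssim\|w\|_A .
$$
In particular $G^*$ is bounded in $\|\cdot\|_{D_k}$, which means that $G^*J(G^*)^t\lesssim J$. For $S_k=G^\nu$ the claims now follow from $\|G^*\|_A\le1$ and
\[
\bar R_k=\sum_{i=0}^{\nu-1}(G^*)^i\bar R\,\big((G^*)^i\big)^t,\qquad I-S_k^*=\sum_{i=0}^{\nu-1}(I-G^*)(G^*)^i .\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Interpolation operator}\label{sec:interp}

Let $\tau_k=h_k^{-2}\omega+\rho$. Scaling on each element gives $\|w\|_{D_k}\simeq\|w\|_{0,\tau_k}$ for $w\in V_k$. The multigrid cycles will turn out to be governed by the approximation errors
$$
e_k(v)=\min_{w\in V_k}\|v-w\|_{0,\tau_k},\qquad v\in V_h,
$$
which we estimate in this section. We fix $k$ and $v\in V_h$, and set
$$
n=h_k/h=2^{L-k},\qquad c_2(n)=1+\log n,\qquad c_3(n)=n .
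$$

For $T\in\cT_k$, let $\omega_T,\rho_T,\tau_T$ be the values of $\omega,\rho,\tau_k$ on $T$. Let $Q_T$ be the $L^2(T)$ projection onto linear polynomials, and let $\osc_Tv=\max_Tv-\min_Tv$. We need the standard estimates
\begin{gather}
h_k^d\|Q_Tv\|_{L^\infty(T)}^2\lesssim\|v\|_{L^2(T)}^2,\label{eq:inv}\\
h_k^d\|v-Q_Tv\|_{L^\infty(T)}^2\lesssim h_k^d(\osc_Tv)^2\lesssim c_d(n)\,h_k^2\,|v|_{H^1(T)}^2,\label{eq:sob}\\
h_k^j\|v-Q_Tv\|_{L^2(F)}^2\lesssim n^j\|v\|_{L^2(T)}^2.\label{eq:trace}
\end{gather}
The last step of \eqref{eq:sob} is the discrete Sobolev inequality, see \cite{BX} and \cite[Chapter 4]{TW}. In \eqref{eq:trace}, $F$ is a subsimplex of $T$ of codimension $j\ge1$, and the norm is the absolute point value if $j=d$. This estimate follows from the inverse inequality on the elements of $\cT_L$ in $T$.

By \eqref{eq:inv} and \eqref{eq:sob}, a vertex $x$ of $T$ with $v(x)=0$ satisfies
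\begin{equation}\label{eq:zero}
\tau_Th_k^d|Q_Tv(x)|^2\lesssim c_d(n)\,\omega_T|v|_{H^1(T)}^2+\rho_T\|v\|_{L^2(T)}^2 .
\end{equation}

For each vertex $x$ of $\cT_k$, choose an element $T_x$ of its patch on which $\tau_k$ is largest. Define $\Pi_kv\in V_k$ by $\Pi_kv(x)=Q_{T_x}v(x)$ for $x\notin\Gamma_D$. This is the variant of the Scott-Zhang operator \cite{SZ} used in \cite{KXZ}, except that the ordering of the subdomains now changes with the level. As in \cite{TVV}, we localize its error to pairs of elements. For $T,T'$ in the patch of $x$, put
$$
\eta_x(T,T')=\min\{\tau_T,\tau_{T'}\}\,h_k^d\,|Q_Tv(x)-Q_{T'}v(x)|^2,\qquad\eta_x=\max_{T,T'}\eta_x(T,T').
$$

\begin{lemma}\label{lm:loc}
With sums over the vertices of $\cT_k$,
$$
\sum_x\eta_x\lesssim e_k(v)^2\lesssim c_d(n)\|v\|_A^2+\sum_x\eta_x .
$$
\end{lemma}

\begin{proof}
The numbers $\eta_x$ do not change when $v$ is replaced by $v-w$ with $w\in V_k$. So the first bound follows from \eqref{eq:inv}. For the second, we have
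$$
\tau_T\|v-\Pi_kv\|_{L^2(T)}^2\lesssim\tau_T\|v-Q_Tv\|_{L^2(T)}^2+\sum_{x\in T}\tau_Th_k^d|Q_Tv(x)-\Pi_kv(x)|^2 .
$$
The first term is $\lesssim\omega_T|v|_{H^1(T)}^2+\rho_T\|v\|_{L^2(T)}^2$ by the Poincar\'e inequality. A term with $x\notin\Gamma_D$ equals $\eta_x(T,T_x)$, and a term with $x\in\Gamma_D$ is bounded by \eqref{eq:zero}. Now sum over $T$.
\end{proof}

Let $a_x$ be the part of $\|v\|_A^2$ that comes from the patch of $x$. Then $\sum_xa_x=(d+1)\|v\|_A^2$.

\begin{lemma}\label{lm:pair}
Let $T$ and $T'$ belong to the patch of $x$.
\begin{enumerate}
\item If $(\omega_T-\omega_{T'})(\rho_T-\rho_{T'})\ge0$, then $\eta_x(T,T')\lesssim c_d(n)\,a_x$.
\item If $T$ and $T'$ share a subsimplex $F\ni x$ of codimension $j\ge1$, then $\eta_x(T,T')\lesssim n^ja_x$.
\item If the pair $(\omega,\rho)$ takes at most two values on the patch, then $\eta_x\lesssim n\,a_x$.
\end{enumerate}
\end{lemma}

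\begin{proof}
Let $\delta=h_k^d|Q_Tv(x)-Q_{T'}v(x)|^2$. Inserting $v(x)$ and using \eqref{eq:sob} gives the first of the bounds
\begin{equation}\label{eq:two}
h_k^{-2}\min\{\omega_T,\omega_{T'}\}\,\delta\lesssim c_d(n)\,a_x,\qquad\min\{\rho_T,\rho_{T'}\}\,\delta\lesssim a_x ,
\end{equation}
and \eqref{eq:inv} gives the second. In case (1), the two left-hand sides add up to $\eta_x(T,T')$.

For (2), since $c_d(n)\lesssim n$, we may assume that $\omega_T>\omega_{T'}$ and $\rho_T<\rho_{T'}$. Then
$$
\min\{\tau_T,\tau_{T'}\}\le h_k^{-2}\omega_{T'}+\rho_T+\beta,\qquad\beta=\min\{h_k^{-2}\omega_T,\rho_{T'}\}.
$$
The first two terms are covered by \eqref{eq:two}. The function $Q_Tv-Q_{T'}v$ is linear on $F$. Inserting $v$, and using \eqref{eq:sob} on $T$ and \eqref{eq:trace} on $T'$, we get
$$
\delta\lesssim h_k^j\|Q_Tv-Q_{T'}v\|_{L^2(F)}^2\lesssim c_d(n)h_k^2|v|_{H^1(T)}^2+n^j\|v\|_{L^2(T')}^2 .
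$$
Hence $\beta\delta\lesssim n^ja_x$.

For (3), let $T=T_0,\dots,T_s=T'$ be elements of the patch with $\tau_{T_i}\ge\min\{\tau_T,\tau_{T'}\}$ for all $i$. The triangle inequality gives
\begin{equation}\label{eq:chain}
\eta_x(T,T')\le s\sum_{i=1}^s\eta_x(T_{i-1},T_i).
\end{equation}
If $T$ and $T'$ have the same coefficients, we use (1). Otherwise $\min\{\tau_T,\tau_{T'}\}$ is the minimum of $\tau_k$ on the patch. We then apply \eqref{eq:chain} to a chain of elements with common faces, and use (2) with $j=1$.
\end{proof}

We distinguish three classes of coefficients.
\begin{enumerate}
\item[(M1)] \emph{Same ordering:} $(\omega_K-\omega_{K'})(\rho_K-\rho_{K'})\ge0$ for all $K,K'\in\cT_0$. This includes the case of constant $\rho$.
\item[(M2)] \emph{Two materials:} the pair $(\omega,\rho)$ takes at most two values.
\item[(M3)] \emph{Arbitrary} $\omega>0$ and $\rho\ge0$, constant on each element of $\cT_0$.
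\end{enumerate}
Combining Lemma~\ref{lm:loc} with parts (1), (3) and (2) of Lemma~\ref{lm:pair}, the last with $j=d$, gives the following.

\begin{corollary}\label{cor:approx}
For all $v\in V_h$,
$$
e_k(v)^2\lesssim\|v\|_A^2\cdot\begin{cases}c_d(n)&\text{in class (M1)},\\ n&\text{in class (M2)},\\ n^d&\text{in class (M3)}.\end{cases}
$$
\end{corollary}

The last bound improves on a subspace. Let $\widetilde V_h$ consist of the functions in $V_h$ that vanish at the vertices of $\cT_0$ and have mean value zero on each element of $\cT_0$. Its codimension is at most $m_0$, the total number of vertices and elements of $\cT_0$.

\begin{lemma}\label{lm:tilde}
In class (M3), every $v\in\widetilde V_h$ satisfies
$$
e_k(v)^2\lesssim\big(n+(d-2)\min\{n^2,L\}\big)\|v\|_A^2 .
$$
\end{lemma}

\begin{proof}
If $x$ is a vertex of $\cT_0$, then $\eta_x\lesssim na_x$ by \eqref{eq:zero}. If $x$ lies in at most two elements of $\cT_0$, the same holds by Lemma~\ref{lm:pair}(3). In view of Lemma~\ref{lm:loc}, this settles the case $d=2$. For $d=3$ there remains the set $X$ of vertices of $\cT_k$ that lie inside an edge of $\cT_0$.

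Let $x\in X$ lie inside the edge $E$, and choose an edge $F\subset E$ of $\cT_k$ that ends at $x$. Each $T$ in the patch of $x$ lies in some $K\in\cT_0$ with $E\subset K$. So there is an element $\widehat T\in\cT_k$ with $F\subset\widehat T\subset K$. We apply \eqref{eq:chain} to $T,\widehat T,\widehat T',T'$, and use parts (1) and (2) of Lemma~\ref{lm:pair} with $j=2$. This gives $\sum_{x\in X}\eta_x\lesssim n^2\|v\|_A^2$.

On the other hand, $|Q_Tv(x)|\lesssim\osc_Tv+\osc_{\widehat T}v+|v(y)|$ for all $y\in F$. By \eqref{eq:inv} and \eqref{eq:sob},
$$
\tau_Th_k^3|Q_Tv(x)|^2\lesssim n\,a_x+\omega_K\|v\|_{L^2(F)}^2 .
$$
Since $v$ has mean value zero on $K$, the discrete edge inequality (see \cite{BX} and \cite[Chapter 4]{TW}) states that $\|v\|_{L^2(E)}^2\lesssim L|v|_{H^1(K)}^2$. Summation gives $\sum_{x\in X}\eta_x\lesssim(n+L)\|v\|_A^2$. We use the smaller of the two bounds.
\end{proof}

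%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Multilevel Preconditioners}\label{sec:ml}

In this section, we define the cycles, identify the norms that they induce, and bound their condition numbers.

\subsection{Multigrid Cycles}
For $\mu\ge2$ and positive weights $\theta_1,\dots,\theta_\mu$, let
$$
p(t)=\prod_{i=1}^\mu(1-\theta_it),\qquad\sigma=-p'(0)=\sum_{i=1}^\mu\theta_i .
$$
We call the weights \emph{admissible} if $\sigma>1$ and $0\le p(t)<1$ for $0<t\le1$, and we assume this from now on. The \emph{plain} cycle has all $\theta_i=1$, so that $\sigma=\mu$. For $\mu=2$ it is the W-cycle. Other weights give AMLI cycles in the sense of \cite{AV,Vbook}.

\begin{alg}[Cycle with $\mu$ calls]\label{alg}
Set $B_0=A_0^{-1}$. For $k\ge1$ and $b\in V_k$, compute $B_kb$ as follows.
\begin{enumerate}
\item Apply $\nu$ sweeps to $A_ku=b$, starting from zero. Call the result $u_1$.
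\item Put $r=Q_{k-1}(b-A_ku_1)$ and $y_0=0$. For $i=1,\dots,\mu$, let
$$y_i=y_{i-1}+\theta_iB_{k-1}(r-A_{k-1}y_{i-1}).$$
\item Apply $\nu$ sweeps in reverse order, starting from $u_1+y_\mu$. The result is $B_kb$.
\end{enumerate}
\end{alg}

We write $B=B_L$. For fixed $\cT_0$, one application of $B$ costs on the order of $N\sum_{i=0}^L(\mu/2^d)^i$ operations. The cost is therefore linear exactly when $\mu<2^d$.

With $\widehat B_k=(I-p(B_kA_k))A_k^{-1}$ we have $y_\mu=\widehat B_{k-1}r$, and
\begin{equation}\label{eq:err}
I-B_kA_k=S_k^*\big(I-P_{k-1}+p(B_{k-1}A_{k-1})P_{k-1}\big)S_k .
\end{equation}
By induction, $B_k$ and $\widehat B_k$ are SPD and the spectrum of $B_kA_k$ lies in $(0,1]$. Since $S_L$ annihilates the first nonzero subspace that is relaxed, $\lambda_N=1$. Hence
$$
\|I-BA\|_A=1-1/\kappa(BA),\qquad\kappa_m(BA)=1/\lambda_{m+1}.
$$
By the min-max principle, an upper bound for $(B^{-1}v,v)/\|v\|_A^2$ on a subspace of codimension at most $m$ is an upper bound for $\kappa_m(BA)$. A lower bound for this quotient on a subspace of dimension $m+1$ is a lower bound for $\kappa_m(BA)$.

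\subsection{Norm Equivalence}
Given $v\in V_h$, we write $\min_{(w_k)}$ for the minimum over all sequences $w_k\in V_k$, $0\le k\le L$, with $w_L=v$.

\begin{lemma}\label{lm:rec}
For all $v\in V_h$,
$$
(B^{-1}v,v)\simeq\min_{(w_k)}\sum_{k=1}^L\sigma^{k-L}\Big(\|w_k-w_{k-1}\|_{D_k}^2+\|w_{k-1}\|_A^2\Big).
$$
\end{lemma}

\begin{proof}
The function
$$
\varphi(t)=\frac1{1-p(t)}-\frac1{\sigma t}
$$
extends continuously to $[0,1]$, with $\varphi(0)=\sigma^{-2}\sum_{i<j}\theta_i\theta_j>0$. We claim that $p(t)>1-\sigma t$ on $(0,1]$. If $\sigma t\le1$, all the numbers $\theta_it$ lie in $(0,1)$, and this is the Weierstrass product inequality. If $\sigma t>1$, it follows from $p\ge0$. Hence $\varphi\simeq1$ on $[0,1]$. By the definition of $\varphi$,
\begin{equation}\label{eq:split}
\widehat B_k^{-1}=\sigma^{-1}B_k^{-1}+H_k,\qquad H_k=A_k\varphi(B_kA_k)\simeq A_k .
\end{equation}

Since $A_{k-1}P_{k-1}=Q_{k-1}A_k$ and $A_kS_k=(S_k^*)^tA_k$, equation \eqref{eq:err} can be written as
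$B_k=\bar R_k+S_k^*\widehat B_{k-1}Q_{k-1}(S_k^*)^t$. By \eqref{eq:as} and \eqref{eq:split}, for $u\in V_k$,
$$
(B_k^{-1}u,u)=\min_{w\in V_{k-1}}\Big\{\|u-S_k^*w\|_{\bar R_k^{-1}}^2+(H_{k-1}w,w)+\sigma^{-1}(B_{k-1}^{-1}w,w)\Big\}.
$$
This is an identity, so no constants accumulate when we iterate it. We find that $(B^{-1}v,v)$ equals
$$
\min_{(w_k)}\Big\{\sigma^{-L}\|w_0\|_A^2+\sum_{k=1}^L\sigma^{k-L}\Big(\|w_k-S_k^*w_{k-1}\|_{\bar R_k^{-1}}^2+(H_{k-1}w_{k-1},w_{k-1})\Big)\Big\}.
$$
By Lemma~\ref{lm:gs} and \eqref{eq:split}, the inner bracket is equivalent to
$$
\|w_k-S_k^*w_{k-1}\|_{D_k}^2+\|w_{k-1}\|_A^2\simeq\|w_k-w_{k-1}\|_{D_k}^2+\|w_{k-1}\|_A^2 .
$$
The term $\sigma^{-L}\|w_0\|_A^2$ is absorbed by the summand with $k=1$.
\end{proof}

We compare $B$ with the weighted BPX preconditioner
$$
C_\sigma=\sigma^LA_0^{-1}Q_0+\sum_{k=1}^L\sigma^{L-k}\bar R_kQ_k .
$$

\begin{theorem}\label{thm:norm}
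For admissible weights and all $v\in V_h$,
\begin{align}
(B^{-1}v,v)&\simeq\|v\|_A^2+\min_{(w_k)}\sum_{k=1}^L\sigma^{k-L}\|w_k-w_{k-1}\|_{D_k}^2\label{eq:n1}\\
&\simeq\|v\|_A^2+(C_\sigma^{-1}v,v)\label{eq:n2}\\
&\simeq\|v\|_A^2+\sum_{k=0}^{L-1}\sigma^{k-L}e_k(v)^2 .\label{eq:n3}
\end{align}
\end{theorem}

\begin{proof}
For a sequence $(w_k)$, let $s_k=\|w_k-w_{k-1}\|_{D_k}$ and
$$
Y_1=\sum_{k=1}^L\sigma^{k-L}s_k^2,\qquad Y_2=\sum_{k=1}^L\sigma^{k-L}\|w_{k-1}\|_A^2 .
$$
By \eqref{eq:AD}, $\|w_{k-1}\|_A\lesssim\|v\|_A+\sum_{j\ge k}s_j$. Since $\sigma>1$, \eqref{eq:hardy} gives $Y_2\lesssim\|v\|_A^2+Y_1$. The summands with $k=L$ show that $\|v\|_A^2\lesssim Y_1+Y_2$. Thus $Y_1+Y_2\simeq\|v\|_A^2+Y_1$, and Lemma~\ref{lm:rec} gives \eqref{eq:n1}.

By \eqref{eq:as} and Lemma~\ref{lm:gs}, $(C_\sigma^{-1}v,v)\simeq\min_{(w_k)}(Y_1+\sigma^{-L}\|w_0\|_A^2)$. As $\sigma^{-L}\|w_0\|_A^2\le Y_2$, we obtain \eqref{eq:n2}.

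For \eqref{eq:n3}, recall that $s_k\simeq\|w_k-w_{k-1}\|_{0,\tau_k}$, and note that $\tau_{k-1}\le\tau_k\le4\tau_{k-1}$. If each $w_k$ attains $e_k(v)$, then $s_k\lesssim e_k(v)+e_{k-1}(v)$, where $e_L(v)=0$. This proves the upper bound. For an arbitrary sequence,
$$
e_{k-1}(v)\le\|v-w_{k-1}\|_{0,\tau_{k-1}}\lesssim\sum_{j\ge k}s_j ,
$$
and \eqref{eq:hardy} gives the lower bound.
\end{proof}

\begin{remark}\label{rk:abstract}
Lemma~\ref{lm:rec}, \eqref{eq:n1} and \eqref{eq:n2} use only the nesting of the spaces, \eqref{eq:AD} and Lemma~\ref{lm:gs}. They hold for any SPD form and any smoother with these properties.
\end{remark}

\subsection{Condition Number Estimates}
Define $\Phi(q)=\sum_{i=0}^L(q/\sigma)^i$. This sum is of order $1$ for $\sigma>q$, of order $L$ for $\sigma=q$, and of order $(q/\sigma)^L$ for $\sigma<q$. For $\sigma\ge2$, define also
$$
\Psi=\begin{cases}
L,&\sigma=2,\\
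L^{1-\log_4\sigma},&d=3,\ 2<\sigma<4,\\
1+\log L,&d=3,\ \sigma=4,\\
1,&\sigma>2^{d-1}.
\end{cases}
$$

\begin{theorem}\label{thm:upper}
For admissible weights, the preconditioner $B$ of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item In class (M1), $\kappa(BA)\lesssim\Phi(2^{d-2})$.
\item In class (M2), $\kappa(BA)\lesssim\Phi(2)$.
\item In class (M3), $\kappa(BA)\lesssim\Phi(2^d)$.
\item In class (M3), if $\sigma\ge2$ and $m_0\le m<N$, then $\kappa_m(BA)\lesssim\Psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1)--(3), insert Corollary~\ref{cor:approx} in \eqref{eq:n3}, with $n=2^i$ and $i=L-k$. In class (M1) with $d=2$, use that $\sum_i(1+i)\sigma^{-i}$ converges. For (4), Lemma~\ref{lm:tilde} and \eqref{eq:n3} give
$$
\kappa_m(BA)\lesssim\Phi(2)+(d-2)\sum_{i=0}^L\sigma^{-i}\min\{4^i,L\}.
$$
The terms with $4^i>L$ decrease geometrically, so the last sum is $\lesssim\sum_{4^i\le L}(4/\sigma)^i$. This gives the bound $\Psi$ in each case.
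\end{proof}

\begin{remark}
Let $\cJ(\omega)=\max\omega/\min\omega$. If $T_x$ is chosen to maximize $\rho$, then $\|\Pi_kv\|_{0,\rho}\lesssim\|v\|_{0,\rho}$ and $\|v-\Pi_kv\|_{L^2(\Omega)}\lesssim h_k|v|_{H^1(\Omega)}$, see \cite[Section 3]{KXZ}. Hence also $e_k(v)^2\lesssim\cJ(\omega)\|v\|_A^2$. In classes (M1) and (M2), the W-cycle therefore satisfies
$$
\kappa(BA)\lesssim\sum_{i=0}^L2^{-i}\min\{2^i,\cJ(\omega)\}\lesssim\min\{L,\ 1+\log\cJ(\omega)\}.
$$
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:ex}

This section shows that each bound of Theorem~\ref{thm:upper} is attained. Let $\Omega=(0,4)^d$ and $\Gamma_D=\partial\Omega$. Let $\cT_0$ be the Kuhn triangulation of the grid of unit cubes, with $h_0=1$. We use the cubes
$$
K_1=[1,2]^d,\qquad K_2=[2,3]^d,\qquad K_3=[1,2]\times[2,3]^2\quad(d=3).
$$
The cube $K_1$ touches $K_2$ at a vertex and $K_3$ along an edge. Throughout, $i=L-k$.

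For a function $g$ on $K_1$, let $Zg\in V_h$ agree with $g$ at the vertices of $\cT_L$ in $K_1$ and vanish at all other vertices. If $|g|\le1$, then $|Zg|\le1$ and $|\nabla Zg|\lesssim h^{-1}$. The support of $Zg$ meets $\Omega\setminus K_1$, $K_3$ and $K_2$ in sets of measure $O(h)$, $O(h^2)$ and $O(h^d)$, respectively. These facts bound the energy outside $K_1$ in all the examples.

\begin{lemma}\label{lm:test}
There are constants $i_0\ge1$ and $c_0>0$ with the following property. Let $v=Zg$ with $|g|\le1$, and let $T\subset K_1$ and $T'\not\subset K_1$ be elements of $\cT_k$ with a common vertex $x$. If $i\ge i_0$, $|g(x)|\ge1/2$ and $\osc_Tg\le c_0$, then
$$
\eta_x\ge\tfrac1{16}\min\{\tau_T,\tau_{T'}\}\,h_k^d .
$$
\end{lemma}

\begin{proof}
We have $|Q_Tv(x)-g(x)|\lesssim\osc_Tg$. In $T'$, the function $v$ is supported within a distance $O(h)$ of $\partial T'$. Hence $|Q_{T'}v(x)|\lesssim h_k^{-d}\|v\|_{L^1(T')}\lesssim2^{-i}$. For small $c_0$ and large $i_0$, it follows that $|Q_Tv(x)-Q_{T'}v(x)|\ge1/4$.
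\end{proof}

In each example, Lemmas~\ref{lm:test} and \ref{lm:loc} give a lower bound for $e_k(v)$, which we insert in \eqref{eq:n3}. Since $\kappa_m\ge1$, we may assume that $L$ is large and disregard the terms with $i<i_0$.

For the effective condition numbers we fix $m\ge0$, and let the constants depend on $m$. We use polynomials $\xi(x_1)$ of degree at most $m$, normalized by $\max_{[1,2]}|\xi|=1$. They satisfy $|\xi'|\lesssim1$ on $[1,2]$, so $|\xi|\ge1/2$ on a subinterval of length $\gtrsim1$.

\subsection{The case of constant $\rho$}
For $d=2$ there is nothing to prove, as $\Phi(1)\simeq1$. For $d=3$ let $\rho=0$, and let $\omega=1$ on $K_1\cup K_2$ and $\omega=h^2$ elsewhere. This is a two-cube configuration of the kind tested in \cite{XuZhu,KXZ}. The function $v=Z1$ has $\|v\|_A^2\lesssim h$. The common vertex of the cubes gives $e_k(v)^2\gtrsim h_k^{-2}h_k^3=2^ih$ for $i\ge i_0$. Hence $\kappa(BA)\gtrsim\Phi(2)$.

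\subsection{The case of two materials}
Let $(\omega,\rho)=(1,0)$ on $K_1$ and $(\omega,\rho)=(h^2,1)$ elsewhere. Then $\tau_k\ge1$, and $v=Z1$ has $\|v\|_A^2\lesssim h$. There are $\gtrsim h_k^{1-d}$ vertices of $\cT_k$ on $\partial K_1$, so $e_k(v)^2\gtrsim h_k=2^ih$ for $i\ge i_0$. Hence $\kappa(BA)\gtrsim\Phi(2)$.

Now change $\omega$ to $h$ on $K_1$, and take $v=Z\xi$. Again $\|v\|_A^2\lesssim h$. For $i_0\le i\le L/2$ we have $h_k\le h^{1/2}$, and thus $\tau_k\ge1$. Lemma~\ref{lm:test} applies at $\gtrsim h_k^{1-d}$ vertices on the side $x_2=2$ of $K_1$, so $e_k(v)^2\gtrsim2^ih$. The multiples of the functions $Z\xi$ form a space of dimension $m+1$. Therefore
\begin{equation}\label{eq:face}
\kappa_m(BA)\gtrsim L\qquad\text{if }\sigma=2 .
\end{equation}

\subsection{The case of three materials}
Let $\omega=1$ on $K_1$ and $\omega=h^{d+1}$ elsewhere. Let $\rho=1$ on $K_2$ and $\rho=0$ elsewhere. Then $v=Z1$ has $\|v\|_A^2\lesssim h^d$. Since $\tau_k\ge1$ on both cubes, their common vertex gives $e_k(v)^2\gtrsim h_k^d=2^{di}h^d$ for $i\ge i_0$. Hence $\kappa(BA)\gtrsim\Phi(2^d)$.

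Finally, let $d=3$. Let $\omega=Lh^2$ on $K_1$ and $\omega=h^3$ elsewhere. Let $\rho=1$ on $K_3$ and $\rho=0$ elsewhere. Denote by $r$ the distance to the line $x_2=x_3=2$. Let $\psi(r)$ equal $1$ for $r\le h^{1/2}$ and $0$ for $r\ge h^{1/4}$, and let it be linear in $\log r$ in between. On $K_1$, the gradient of $v=Z(\xi\psi)$ vanishes for $r\ge2h^{1/4}$, and $|\nabla v|\lesssim1+(L\max\{r,h^{1/2}\})^{-1}$. Thus
$$
|v|_{H^1(K_1)}^2\lesssim h^{1/2}+L^{-1}\lesssim L^{-1},\qquad\|v\|_A^2\lesssim h^2 .
$$
Suppose that $i\ge i_0$ and $4^i\le L$. Then $\tau_k\ge1$ on $K_1\cup K_3$, and $\psi=1$ on the elements of $\cT_k$ that touch the edge $K_1\cap K_3$. Lemma~\ref{lm:test} applies at $\gtrsim h_k^{-1}$ vertices on this edge, so $e_k(v)^2\gtrsim h_k^2=4^ih^2$. The multiples of these functions $v$ again form a space of dimension $m+1$. Therefore
\begin{equation}\label{eq:edge}
\kappa_m(BA)\gtrsim\sum_{4^i\le L}(4/\sigma)^i .
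\end{equation}
Together, \eqref{eq:face}, \eqref{eq:edge} and $\kappa_m\ge1$ cover all the cases in the definition of $\Psi$.

\subsection{The critical cycle index}
The examples and Theorem~\ref{thm:upper} prove the following result.

\begin{theorem}\label{thm:sharp}
On the mesh of this section, for all admissible weights and every fixed $\nu\ge1$,
$$
\sup_{\rm(M1)}\kappa(BA)\simeq\Phi(2^{d-2}),\qquad\sup_{\rm(M2)}\kappa(BA)\simeq\Phi(2),\qquad\sup_{\rm(M3)}\kappa(BA)\simeq\Phi(2^d).
$$
If $\sigma\ge2$ and $m_0\le m<N$, then $\sup_{\rm(M3)}\kappa_m(BA)\simeq\Psi$, with a lower constant that depends on $m$.
\end{theorem}

In particular, the worst-case condition number of the W-cycle is of order $|\log h|$ for two materials and of order $h^{1-d}$ for three.

\begin{corollary}\label{cor:main}
Fix $\nu\ge1$.
\begin{enumerate}
\item The plain cycle with $\mu\ge2$ calls is robust for (M1), (M2) and (M3) if and only if $\mu>2^{d-2}$, $\mu>2$ and $\mu>2^d$, respectively. The V-cycle is not robust for (M2) or (M3).
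\item The cycle with two calls and weights $\theta_1=\theta_2\in(1,2)$ is robust for (M1) and (M2).
\item The cycle with three calls and weights $1,15/4,15/4$ has linear cost and is robust for (M3). No admissible cycle with two calls is robust for (M3).
\end{enumerate}
\end{corollary}

\begin{proof}
The sum $\Phi(q)$ is bounded in $L$ exactly when $\sigma>q$. This gives (1) for $\mu\ge2$. The error operators of the W-cycle lie between $0$ and $I$, and so they dominate their squares. By \eqref{eq:err} and induction, they are dominated by those of the V-cycle, for which $p(t)=1-t$. This completes (1). The weights in (2) are admissible and have $\sigma>2$.

In (3) we have $\sigma=17/2>2^d$ and $\mu=3<2^d$. The polynomial $p(t)=(1-t)(1-15t/4)^2$ is nonnegative on $[0,1]$. It is less than one on $(0,4/15]$ and at $t=1$. For $4/15<t<1$,
$$
p(t)<(1-t)(4t-1)^2=1-t(3-4t)^2\le1 .
$$
So the weights are admissible. For two calls, Markov's inequality for $p-1/2$ on $[0,1]$ gives $\sigma\le4\le2^d$.
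\end{proof}

The polynomial in (3) is a perturbation of the shifted Chebyshev polynomial used in AMLI methods. Overweighting the coarse correction, as in (2), is familiar from aggregation methods \cite{Braess}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Definite Maxwell Equations}\label{sec:max}

In this section $d=3$ and
$$
a(u,v)=\int_\Omega\omega\curl u\cdot\curl v+\rho\,u\cdot v\,dx,
$$
where $\omega,\rho>0$ are constant on each element of $\cT_0$. For auxiliary space preconditioners with such coefficients, see \cite{Hu}. Let $V_k$ be the lowest order N\'ed\'elec space on $\cT_k$ with zero tangential trace on $\Gamma_D$. Let $V_{k,x}$ be spanned by the basis functions of $V_k$ whose edges end at $x$. The Gauss-Seidel sweep is then the vertex patch smoother of Arnold, Falk and Winther \cite{AFW}. The proofs of \eqref{eq:AD} and Lemma~\ref{lm:gs} are unchanged. By Remark~\ref{rk:abstract}, Lemma~\ref{lm:rec} and \eqref{eq:n1} remain valid.

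Let $I_k$ be the canonical interpolant, which preserves the tangential integrals $\int_ez$ over the edges $e$ of $\cT_k$. For $z\in V_k$ and $T\in\cT_k$, scaling and Stokes' theorem give
\begin{equation}\label{eq:ned}
\|z\|_{L^2(T)}^2\simeq h_k\sum_{e\subset T}\Big|\int_ez\Big|^2,\qquad\|\curl z\|_{L^2(T)}^2\simeq h_k^{-1}\sum_{F\subset T}\Big|\oint_{\partial F}z\Big|^2,
\end{equation}
where $F$ runs over the faces of $T$. The next lemma splits off a gradient, as in \cite{Hiptmair}. The splitting is done element by element, so the coefficients play no role in it.

\begin{lemma}\label{lm:curl}
If $z\in V_k$ and $I_{k-1}z=0$, then $\|z\|_{D_k}\lesssim\|z\|_A$.
\end{lemma}

\begin{proof}
Define a continuous piecewise linear function $\phi$ on $\cT_k$ as follows. It vanishes at the vertices of $\cT_{k-1}$, and $\phi(x)=\int_{[x',x]}z$ at the midpoint $x$ of an edge $[x',x'']$ of $\cT_{k-1}$. Both endpoints give the same value because $I_{k-1}z=0$. Also $\phi=0$ on $\Gamma_D$. Put $y=z-\nabla\phi\in V_k$. On each $T\in\cT_{k-1}$, \eqref{eq:ned} gives
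$$
h_k^{-1}\|\phi\|_{L^2(T)}+\|y\|_{L^2(T)}\lesssim\|z\|_{L^2(T)} .
$$
If $\curl z=0$ on $T$, then $z|_T$ is the gradient of a piecewise linear function that vanishes at the four vertices of $T$. This function is $\phi|_T$, so $y=0$ on $T$. Consequently, the edge integrals of $y$ in $T$ are linear functions of the circulations of $z$ around the faces of $\cT_k$ in $T$. These linear functions depend only on the refinement pattern. By \eqref{eq:ned},
$$
\|y\|_{L^2(T)}\lesssim h_k\|\curl z\|_{L^2(T)} .
$$
Expand $\phi$ in the nodal basis and $y$ in the edge basis, and assign each edge to one of its endpoints. This decomposes $z$ into the spaces $V_{k,x}$, and shows that
\[
\|z\|_{D_k}^2\lesssim h_k^{-2}\|\phi\|_{0,\rho}^2+\|y\|_{0,\rho}^2+h_k^{-2}\|y\|_{0,\omega}^2\lesssim\|z\|_A^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:max}
For admissible weights, Algorithm~\ref{alg} with the vertex patch smoother satisfies $\kappa(BA)\lesssim\Phi(4)$. For a suitable coarsest mesh, $\sup_{\omega,\rho}\kappa(BA)\simeq\Phi(4)$. In particular, the plain cycle is robust if and only if $\mu\ge5$. The plain cycle with five calls and the weighted cycle of Corollary~\ref{cor:main}(3) are both robust and of linear cost.
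\end{theorem}

\begin{proof}
Let $v\in V_h$ and $n=2^{L-k}$. An edge of $\cT_k$ consists of $n$ edges of $\cT_L$, and a face consists of $n^2$ faces. By \eqref{eq:ned} and the Cauchy-Schwarz inequality, for $T\in\cT_k$,
$$
\|I_kv\|_{L^2(T)}^2\lesssim n^2\|v\|_{L^2(T)}^2,\qquad\|\curl I_kv\|_{L^2(T)}^2\lesssim n\|\curl v\|_{L^2(T)}^2 .
$$
Thus $\|I_kv\|_A^2\lesssim4^{L-k}\|v\|_A^2$. Since $I_{k-1}I_k=I_{k-1}$, Lemma~\ref{lm:curl} applies to $(I_k-I_{k-1})v$. Taking $w_k=I_kv$ in \eqref{eq:n1} gives the upper bound.

For the lower bound, let $\Omega=(-3,3)^3$ and $\Gamma_D=\partial\Omega$, with the Kuhn triangulation of the unit cubes and $h_0=1$. Consider the ring and the box
$$
\Omega_1=\{1\le\max(|x_1|,|x_2|)\le2,\ -1\le x_3\le0\},\qquad\Omega_2=[-1,1]^2\times[0,1].
$$
They meet in a closed polygon $\gamma$. Let $\omega=1$ on $\Omega_1$ and $\rho=1$ on $\Omega_2$, and let all other values of $\omega$ and $\rho$ be $h^3$. Put $\ell(z)=\oint_\gamma z$. We claim that
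\begin{equation}\label{eq:ell}
h_k|\ell(z)|\lesssim\|z\|_A,\qquad|\ell(z)|\lesssim\|z\|_{D_k},\qquad z\in V_k .
\end{equation}
The first bound follows from \eqref{eq:ned} on $\Omega_2$, since $\gamma$ has $O(h_k^{-1})$ edges. For the second, let $z_x\in V_{k,x}$. If $x\notin\gamma$, then $\ell(z_x)=0$. If $x\in\gamma$, we apply Stokes' theorem to the top side of the ring. Its outer boundary contributes nothing, so $\ell(z_x)$ is a sum of boundedly many circulations around faces in $\Omega_1$. By \eqref{eq:ned}, $|\ell(z_x)|^2\lesssim h_k\|z_x\|_A^2$. The Cauchy-Schwarz inequality over the $O(h_k^{-1})$ vertices on $\gamma$ proves the claim.

Let $\vartheta$ be the polar angle about the $x_3$-axis. Let $v\in V_h$ have the same integrals as $\nabla\vartheta$ over the edges contained in $\Omega_1$, and zero integrals over all other edges. Then $|\ell(v)|=2\pi$, $|v|\lesssim1$, $|\curl v|\lesssim h^{-1}$, and $\curl v=0$ on $\Omega_1$. The support of $v$ meets $\Omega\setminus\Omega_1$ and $\Omega_2$ in sets of measure $O(h)$ and $O(h^2)$. Hence $\|v\|_A^2\lesssim h^2$. By Lemma~\ref{lm:rec}, \eqref{eq:ell} and \eqref{eq:hardy},
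\begin{align*}
(B^{-1}v,v)&\gtrsim\min_{(w_k)}\sum_{k=1}^L\sigma^{k-L}\Big(|\ell(v)-\ell(w_{k-1})|^2+h_k^2|\ell(w_{k-1})|^2\Big)\\
&\gtrsim\sum_{k=1}^L\sigma^{k-L}h_k^2\simeq h^2\,\Phi(4).
\end{align*}
So $\kappa(BA)\gtrsim\Phi(4)$. The remaining statements follow as in Corollary~\ref{cor:main}.
\end{proof}

\end{document}
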